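# The Search Depth Needed to Solve Random Sparse Binary Programs

Claude

*Autonomous unpublished manuscript*

We study local search in the space of constraint residuals on random binary programs with $m$ constraints, a fixed number $w\ge3$ of ones per column, an average of $d$ ones per row, and right-hand side $\beta$. We assume that $d$ is at least a fixed power of $\log m$, that $1\le\beta\le d/2$, and that $\beta d\le m^{w-2}$. Up to polylogarithmic factors, the search is governed by the depth $Q^*=m/(\beta d)^{1/(w-2)}$. A slightly deeper search finds, with high probability and in time $\exp(Q^*\,\mathrm{pol ylog}\,m)$, an optimal unweighted packing, an optimal unweighted cover and, if $w$ divides $\beta m$, an exact solution of $\mathbf{Ax}=\beta\mathbf e$. When $Q^*$ is at least a fixed power of $\log m$, there are feasible packings from which no slightly shallower search can halve the optimality gap. When, in addition, $\beta$ is proportional to $d$, we prove a matching lower bound for stable algorithms.

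*Key words*: integer programming; local search; random instances; set packing; subexponential algorithms

## 1. Introduction

Let $\mathbf A\in\{0,1\}^{m\times n}$ have exactly $w$ ones in each column, and let $\mathbf e$ be the vector of ones. We consider three problems over $\mathbf x\in\{0,1\}^n$:

$$\max\{\mathbf e'\mathbf x:\mathbf{Ax}\le\beta\mathbf e\},\qquad \min\{\mathbf e'\mathbf x:\mathbf{Ax}\ge\beta\mathbf e\},\qquad \mathbf{Ax}=\beta\mathbf e. \tag{1}$$

For $\beta=1$ these are set packing, set covering and set partitioning. When $\beta$ is about half of a row sum, the third is a sparse analogue of the market split problem (Cornuéjols and Dawande 1999).

Bertsimas, Iancu, and Katz (2013) proposed a local search whose neighborhood is measured on the constraints. Any number of variables may be flipped, provided that the vector of slacks and violations, called the *trace*, stays within distance $Q$ of the trace of the incumbent. They proved a worst-case ratio for set packing at $Q=w^2$. They also observed good performance on matrices with random columns, raising $Q$ in stages. Their analysis does not say what a larger $Q$ buys, or how large $Q$ must be for the search to reach an optimum. We address both questions for random columns.

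Write $d=wn/m$. A random instance with $\beta=1$ and $w\mid m$ has a set partition once $d$ is of order $\log m$ (Johansson et al. 2008), but the proof gives no efficient way to find one. Worst-case algorithms take time $2^{O(m)}$ for $\beta=1$ (e.g., Björklund 2010) and $m^{O(m)}$ for general right-hand sides (Rohwedder and Węgrzycki 2025). Splitting the rows into blocks and solving each block exactly gives time $\exp(\tilde O(m/d^{1/(w-1)}))$ for $\beta=1$, where $\tilde O$ hides powers of $\log m$. Absorbing structures of bounded size become available only when $d$ is about $m^{w/2-1}$ (see Ferber and Kwan 2022). Polynomial-time results for branch-and-bound on random programs need a constant number of constraints (Dey et al. 2023).

We prove the following, under assumption (2) below and with

$$Q^*=m/(\beta d)^{1/(w-2)}.$$

1. A trace search of depth $\tilde O(Q^*)$ solves all three problems in (1) exactly, with high probability, in time $\exp(\tilde O(Q^*))$. The third problem requires $w\mid\beta m$. Moves of logarithmic depth already come within $\tilde O(Q^*)$ of the packing optimum in polynomial time.

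2. This depth cannot be reduced by more than a polylogarithmic factor for all starting points. If $Q^*$ is at least a fixed power of $\log m$, some feasible packing has gap $Q^*/\mathrm{polylog}\,m$, and no search of that depth can halve the gap. For $\beta=1$, the deeper search escapes from the same packing.

3. If $\beta$ is proportional to $d$, then $m(m/Q)^{w/2-1}$ columns suffice for time $\exp(\tilde O(Q))$. If $Q^*$ is again at least a power of $\log m$, then all exact solutions are isolated below the critical depth, and stable algorithms cannot find them.

For example, when $w=3$ the exponent $m/\sqrt d$ of the block method drops to $m/d$ for set partitioning, and it is $m/d^2$ for $\beta$ proportional to $d$. We know of no earlier algorithm with these exponents.

The trade-off in item 3 is that of the Kikuchi hierarchy (Wein et al. 2019), known from refuting random constraint satisfaction problems (Raghavendra et al. 2017, Guruswami et al. 2022) and from recovering planted assignments (Basu et al. 2025). Indeed, the graph of sparse traces is a signed Kikuchi graph. Here nothing is planted, and the equations must hold over the integers with binary variables.

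Our chains of exchanges are related to the augmenting structures of Frieze and Sorkin (2015), Keevash et al. (2022), and Kang et al. (2023). The last step of the search relies on the spread theorem of Frankston et al. (2021). The lower bounds adapt the width argument of Ben-Sasson and Wigderson (2001) and the stability method of Gamarnik et al. (2020).

The results are asymptotic, the powers of $\log m$ are large, and constant $d$ is not covered. Our algorithm is not the original one verbatim, because it releases the columns in batches. We do not claim that $Q^*$ is a barrier for all algorithms. For $\beta=1$ and large $d$, bounded absorbers exist while $Q^*$ is still a power of $m$.

We describe the algorithm in §2 and bound its running time in §3. We prove that it reaches an optimum in §4 and give the lower bounds in §5.

## 2. Algorithm

### 2.1. Notation

Fix $w\ge3$, let $m$ be large, and put $\ell=\lceil\ln m\rceil$. Constants depend only on $w$, and "whp" means with probability tending to one as $m\to\infty$. We identify a column with its set of rows. The columns of $\mathbf A$ are independent uniform $w$-sets. For a sufficiently large constant $C=C(w)$ and an integer $\beta$, we assume throughout that

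$$d\ge\ell^{C},\qquad 1\le\beta\le d/2,\qquad \beta d\le m^{w-2}. \tag{2}$$

The last condition says that $Q^*\ge1$. We use the following terms.

- A fixed integer vector $\mathbf b$ is *admissible* if $\|\mathbf b-\beta\mathbf e\|_\infty\le1$, $\mathbf e'\mathbf b\ge\beta m/2$, and $w\mid\mathbf e'\mathbf b$.
- The *trace* of $\mathbf x$ is $\mathbf r=\mathbf b-\mathbf{Ax}$. Row $u$ is *short*, *tight* or *over* according as $r_u$ is positive, zero or negative. Column $i$ is *on* if $x_i=1$.
- A *$Q$-move* from $\mathbf x$ is a sequence of single flips along which every solution $\mathbf y$ satisfies $\|\mathbf A(\mathbf y-\mathbf x)\|_1\le Q$. Its length is unrestricted. It is *improving* if it lowers $\|\mathbf r\|_1$.
- A *batch of degree $\delta$* is a block of consecutive columns whose size is drawn from the Poisson law with mean $\delta m/w$. Each row lies in a Poisson($\delta$) number of its columns. The multiplicities of the $w$-sets are independent Poisson variables with mean at least $\delta m^{1-w}$.

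For set packing, $\|\mathbf A(\mathbf y-\mathbf x)\|_1$ is the trace distance of Bertsimas et al. (2013). For larger $\beta$ they record only whether a row has slack, whereas we record the amount.

Call $\beta$ *small* if $\beta<\ell^{10w}$, and *large* otherwise. Put $R=2\ell^{10w}$ in the small case and $R=2\ell^2$ in the large case. Let

$$\Gamma=R\ell^2,\qquad \sigma_0=\Gamma^{2w+8}Q^*,\qquad t_0=\lceil\Gamma^{2w+10}Q^*\rceil,\qquad Q_1=\lfloor\Gamma^{2w+11}Q^*\rfloor .$$

Thus $Q_1=\tilde O(Q^*)$, and $d$ exceeds any power of $\Gamma$ that we need.

### 2.2. Algorithm Outline

The algorithm sets aside disjoint batches. The following start off:

- $X_0$ and $X_\infty$, each of degree $d/10$;
- $X_1,\dots,X_{\Gamma\ell}$, each of degree $\delta_+=d/(10\Gamma\ell)$.

In the small case these are taken from the second half of the columns. In the large case we also use batches that are switched on at the start:

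- $Y_0$ of degree $\Gamma$, and $G$ of degree $\beta/10$;
- $Y_1,\dots,Y_{\Gamma\ell}$, each of degree $\delta_-=\beta/(10\Gamma\ell)$;
- a filler batch that brings their total degree to $\beta-h_0$, where $h_0=\beta/(100\cdot3^w)$.

Leveling, described in Lemma 2, uses further batches of total degree at most $0.02\beta$. The overall degree is at most $0.81d$, so whp there are enough columns. In the analysis we may therefore treat all batches as independent.

**Algorithm 1** (staged trace search)

Input: $\mathbf A$ and an admissible $\mathbf b$. Start from $\mathbf x=\mathbf 0$.

1. If $\beta$ is large, switch on the batches of the second list and level the trace (Lemma 2).
2. While at least $m/\Gamma^3$ rows are short, switch on a column of $X_0$ all of whose rows are short. Then, if $\beta$ is large, while $\mathbf e'\mathbf r>0$, switch on a column of $X_0$ with $w-1$ short rows and one tight row.
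3. For each round $i=1,\dots,\Gamma\ell$, set $Z=\varnothing$. While $\|\mathbf r\|_1\ge\sigma_0$ and $|Z|\le\|\mathbf r\|_1/(4R)$, apply a chain that avoids the rows in $Z$ (Lemma 3), and add its rows to $Z$.
4. Search the traces to depth $Q_1$ for a solution with $\mathbf r=\mathbf 0$ (Lemma 1).

The algorithm fails if a step cannot be carried out.

The value $Q^*$ can be seen in Step 3. A chain alternately switches a column on and a column off, and consecutive columns share a row. If $\varepsilon m$ rows are not tight, one such pair multiplies the number of useful partial chains by about $\beta d\,\varepsilon^{w-2}$. Chains therefore grow until $\varepsilon m$ falls to $Q^*$. At that same scale, an exchange that closes the whole remaining gap becomes available.

## 3. Running Time

**Theorem 1.** *Steps 1–3 take polynomial time, and Step 4 takes time $(2m+1)^{Q_1}\,\mathrm{poly}(m)$.*

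We first describe Step 4, which stores one solution per trace.

**Lemma 1.** *If some $\mathbf y$ with $\mathbf{Ay}=\mathbf b$ differs from $\mathbf x$ in at most $Q/w$ coordinates, then a $Q$-move from $\mathbf x$ to a solution of $\mathbf{Ay}=\mathbf b$ can be found in time $(2m+1)^Q\,\mathrm{poly}(m,n)$.*

*Proof.* Keep a box for each integer vector of $\ell_1$-norm at most $Q$. There are at most $(2m+1)^Q$ boxes. Put $\mathbf x$ in box $\mathbf 0$, and scan the columns in order. At column $i$, flip coordinate $i$ in each solution stored before this column. Store the result $\mathbf y$ in box $\mathbf A(\mathbf y-\mathbf x)$ if that box exists and is empty.

All solutions stored before column $i$ agree with $\mathbf x$ in coordinate $i$, so the flip has the same effect on each of them. By induction, after column $i$, a box is filled whenever its vector can be produced by at most $Q/w$ flips among the first $i$ columns. Hence box $\mathbf b-\mathbf{Ax}$ is filled at the end, and the flips that led to its solution form a $Q$-move. □

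*Proof of Theorem 1.* By (2), $n$ is polynomial in $m$. Steps 1 and 2 flip each column at most once. Each chain lowers $\|\mathbf r\|_1$ and is found by the breadth-first search of Lemma 3. Lemma 1 bounds Step 4. □

## 4. Performance Guarantee

**Theorem 2.** *Assume (2), and let $\mathbf b$ be admissible. Whp Algorithm 1 has the following properties.*

*(a) Steps 1–3 consist of improving $2w\ell$-moves. From their output one obtains, in polynomial time, a solution with $\mathbf{Ax}\le\mathbf b$ and $\|\mathbf b-\mathbf{Ax}\|_1\le Q_1$.*

*(b) Step 4 is a single $Q_1$-move that ends at a solution of $\mathbf{Ax}=\mathbf b$.*

*(c) If $\beta$ is small, the same holds from any start $\mathbf z$ with $\mathbf{Az}\le\mathbf b$ that is computed from, and supported on, the first $\lfloor n/2\rfloor$ columns. Every move then ends at a solution with $\mathbf{Ax}\le\mathbf b$.*

**Corollary 1.** *Under (2), whp the packing and covering optima in (1) are $\lfloor\beta m/w\rfloor$ and $\lceil\beta m/w\rceil$, and optimal solutions are found in time $\exp(\tilde O(Q^*))$.*

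To deduce the corollary, lower or raise fewer than $w$ entries of $\beta\mathbf e$ by one, so that the sum is divisible by $w$.

We prove Theorem 2 at the end of the section, after one lemma for each stage. We use the Chernoff bounds for Poisson and binomial variables. For a variable with mean $\mu$, they give probability at most $\exp(-\mu/8)$ of being at most $\mu/2$, and probability at most $2^{-y}$ of being at least $y$ when $y\ge6\mu$.

**Lemma 2.** *Whp Steps 1 and 2 consist of improving single flips, and they end with*

$$\|\mathbf r\|_\infty\le R,\qquad \|\mathbf r\|_1\le m/\Gamma^2,\qquad \begin{cases}\mathbf r\ge\mathbf 0&\text{if $\beta$ is small,}\\ \mathbf e'\mathbf r=0&\text{if $\beta$ is large.}\end{cases} \tag{3}$$

*Proof.* Suppose first that $\beta$ is large. After the initial batches are switched on, whp every $r_u$ lies in $[0.9h_0,1.1h_0]$. We level the trace for $h=h_0,h_0/2,\dots$, as long as $h\ge\ell^2$.

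Suppose that all $r_u$ lie in $[0.9h,1.1h]$. Let $a_u=r_u/h-1/2\in[0.4,0.6]$, and let $\bar a$ be the average of these numbers. Take a new batch of degree $3^wh$. Switch on each of its columns $f$ independently with probability

$$3^{-w}\,\bar a^{\,1-w}\prod_{u\in f}a_u\le1 .$$

Row $u$ receives a Poisson number of columns, with mean $ha_u(1+O(1/m))$. Since $ha_u=r_u-h/2$, the new $r_u$ lies in $[0.45h,0.55h]$ except with probability $\exp(-\Omega(\ell^2))$. So whp Step 1 ends with $0<r_u\le R$ for all $u$. In the small case, $0\le r_u\le R$ holds from the start.

For disjoint row sets $U,U'$ of size at least $m/\Gamma^6$, count the columns of $X_0$ with $w-1$ rows in $U$ and one row in $U'$. The mean is $\Omega(dm\Gamma^{-6w})$, which exceeds $20Rm$. There are at most $3^m$ such pairs, so whp every count exceeds $Rm$. Step 2 uses at most $Rm/w$ columns, so it never runs out while two such sets are available.

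In the first loop, take $U$ and $U'$ to be two halves of the short rows. This loop ends with $\mathbf r\ge\mathbf 0$ and $\sigma:=\|\mathbf r\|_1\le Rm/\Gamma^3\le m/\Gamma^2$.

In the large case we also have $\sigma\ge m/\Gamma^3-w$. The second loop makes $\sigma/w$ flips, each lowering $\|\mathbf r\|_1$ by $w-2$. During it, at least $\sigma/(wR)\ge m/\Gamma^6$ rows are short and at least $m/2$ are tight. It ends with $\mathbf e'\mathbf r=0$. □

In the small case, (3) implies that at least $\beta m/(4w)$ columns are on and that each row lies in at most $2\beta$ of them. Hence

$$\text{any maximal family $M$ of disjoint on columns has } |M|\ge m/(8w^2). \tag{4}$$

In that case we fix such a family $M$ at the start of round $i$, before examining $X_i$.

**Lemma 3.** *Fix a round $i$. With probability at least $1-\exp(-\ell)$, the following holds for every integer vector $\mathbf r$ that satisfies (3) with $\sigma:=\|\mathbf r\|_1\ge\sigma_0$, and every set $Z$ of at most $\sigma/(4R)$ rows. One can find in polynomial time a* chain *of at most $2\ell$ columns that avoid $Z$. Some belong to $X_i$ and are to be switched on. The others belong to $Y_i$ (large case) or $M$ (small case) and are to be switched off. The chain lowers $\|\mathbf r\|_1$ by at least two and preserves (3).*

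*Proof.* There are at most $\exp(3\sigma\ell)$ pairs $(\mathbf r,Z)$ with a given $\sigma$. Since $\Gamma\ge\ell^4$, it suffices to show that a fixed pair fails with probability at most $2\ell\exp(-\Gamma\sigma/32)$. Put $\varepsilon=\sigma/m$, so that $\varepsilon\le\Gamma^{-2}$ and $\varepsilon^{-1/\ell}\le3$.

We use pairwise disjoint sets of rows outside $Z$, chosen by a fixed rule. A *class* consists of $m_1=\lfloor m/\Gamma\rfloor$ tight rows. A *pool* consists of $\lfloor\sigma/\Gamma\rfloor$ rows that are all short or all over. By (3), there is room for $4\ell$ classes and $\ell+2$ short pools. In the large case there is also room for $\ell+2$ over pools.

*One step of the search.* Let $x,x'\in[\varepsilon,1]$, let $a\in\{0,\dots,w-2\}$, and let $H$ be a set of at least $xm_1/4$ rows. Take a new pool $P$ and new classes $V,W$. Say that $v\in V$ is *reached* if a given batch of degree $\delta$ has a column consisting of $v$, one row of $H$, $a$ rows of $P$, and $w-2-a$ rows of $W$. Suppose that

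$$\delta x\varepsilon^a\ge\Gamma^{w+2}x'. \tag{5}$$

For different $v$, the numbers of such columns are independent Poisson variables with mean at least $\delta x\varepsilon^a\Gamma^{-w}\ge\Gamma^2x'$. The expected number of reached rows is therefore at least

$$\tfrac12m_1\min(1,\Gamma^2x')\ \ge\ \max(x'm_1/2,\ \Gamma\sigma/4).$$

So at least $x'm_1/4$ rows are reached, except with probability $\exp(-\Gamma\sigma/32)$. If $x'=1$ and $V$ is a pool instead of a class, then some row of $V$ is reached, except with probability $\exp(-\Gamma\sigma/2)$.

We start with $H$ equal to a short pool and $x=\varepsilon$. Successive steps examine disjoint families of $w$-sets, so each step is independent of the earlier ones.

*Small case.* Let $x_k=\varepsilon^{1-k/\ell}$. Make $\ell$ steps with the batch $X_i$, short pools, and $a=w-2$, where step $k$ goes from $x_{k-1}$ to $x_k$. Condition (5) holds because

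$$\delta_+\varepsilon^{w-2}=\frac{(\sigma/Q^*)^{w-2}}{10\beta\Gamma\ell}\ge3\Gamma^{w+2}.$$

By (4), we can choose $\ell-1$ disjoint groups of $m_1$ columns of $M$ that avoid $Z$ and the support of $\mathbf r$. At step $k<\ell$, let $V$ consist of the first rows of the columns in group $k$. The next set $H$ consists of the second rows of those columns whose first row was reached. At step $\ell$, let $V$ be a short pool.

Tracing back from a reached row gives $\ell$ columns to switch on and $\ell-1$ columns to switch off. They remove $2+\ell(w-2)$ units of shortage, and create $(\ell-1)(w-2)$ units on distinct tight rows. Thus $\|\mathbf r\|_1$ falls by $w$, and (3) is preserved.

*Large case.* Here $\delta_+\ge\delta_-\ge3\Gamma^{w+2}$ and $\delta_+\delta_-\varepsilon^{w-2}\ge3\Gamma^{2w+4}$. Let $\alpha_-$ be the largest number that is at most $(w-2+1/\ell)/2$ and satisfies $\Gamma^{w+2}\varepsilon^{-\alpha_-}\le\delta_-$. Put $\alpha_+=w-2+1/\ell-\alpha_-$. The inequalities above give

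$$1/\ell\le\alpha_-\le\alpha_+\le w-2,\qquad \Gamma^{w+2}\varepsilon^{-\alpha_\pm}\le\delta_\pm .$$

Let $T_k$ be the sum of the first $k$ terms of $\alpha_+,\alpha_-,\alpha_+,\dots$. Put $S_k=\lfloor T_k\rfloor$ for $k<2\ell$, and $S_{2\ell}=T_{2\ell}-1=(w-2)\ell$. Define

$$a_k=S_k-S_{k-1},\qquad x_k=\varepsilon^{\,1-T_k+S_k}.$$

Then $0\le a_k\le w-2$. In particular, $a_{2\ell}=\lceil\alpha_-\rceil-1$. Also $x_k\in[\varepsilon,1]$, $x_0=\varepsilon$, and $x_{2\ell}=1$.

Make $2\ell$ steps, where step $k$ uses $a_k$ and goes from $x_{k-1}$ to $x_k$. Odd steps use $X_i$ and short pools. Even steps use $Y_i$ and over pools. The reached rows form the next $H$, and the last $V$ is an over pool. Since $x_k=x_{k-1}\varepsilon^{a_k-\alpha_\pm}$, condition (5) holds at every step.

Trace back, switch on the odd columns, and switch off the even ones. Rows shared by consecutive columns are unaffected. The two end rows and the $(w-2)\ell$ other pool rows each move one unit toward zero. The remaining $(w-2)\ell$ rows were tight and move to $\pm1$. Thus $\|\mathbf r\|_1$ falls by two, $\mathbf e'\mathbf r$ is unchanged, and (3) is preserved. □

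For the last stage we need a definition and a published result. A random subset $\mathcal N$ of a finite set $\Omega$ is *$\kappa$-spread* if $\Pr(J\subseteq\mathcal N)\le\kappa^{-|J|}$ for all $J\subseteq\Omega$.

**Spread theorem** (Frankston et al. 2021). *There is an absolute constant $K$ with the following property. Let $\mathcal N$ be $\kappa$-spread, and suppose that always $|\mathcal N|\le N$, where $N\ge2$. Select each element of $\Omega$ independently with probability at least $K\kappa^{-1}\ln N$. Then, with probability at least $1/2$, the selected set contains a possible value of $\mathcal N$.*

The next lemma constructs an exchange that repairs the whole trace at once. The old columns are strung along long paths, and the rows not used by the paths are permuted at random. The permutations supply the factor $t_0^{w-2}$ in the spread. The paths keep the rows that need repair far apart.

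**Lemma 4.** *Let $\varepsilon=2wt_0/m$, let $\beta_0\ge1$, and let $\theta=\beta_0^{-1/(w-2)}$. Suppose that $\varepsilon\le\min(\Gamma^{-3},\theta)$. Let $G$ be a family of at least $\beta_0m/\Gamma$ columns such that, for every set $U$ of at most $\varepsilon m$ rows and every $k\ge1$,*

$$\#\{f\in G:|f\cap U|=k\}\le\Gamma|U|(\beta_0\varepsilon^{k-1}+1). \tag{30}$$

*Let $\mathbf r\ne\mathbf 0$ be an integer vector with $0\le r_u\le3\Gamma$, $w\mid\mathbf e'\mathbf r$, and $\mathbf e'\mathbf r\le t_0/\ell$. Then there is a $\kappa$-spread random family $\mathcal N$ of at most $3t_0$ distinct $w$-sets, with*

$$\kappa=\beta_0\,m\,t_0^{\,w-2}\,\Gamma^{-2w-2},$$

*whose sum always equals $\mathbf r$ plus the sum of at most $2t_0$ distinct columns of $G$.*

*Proof.* Label the rows of each column of $G$ by $1,\dots,w$. Put

$$s=\mathbf e'\mathbf r/w,\qquad L=\left\lceil\frac{t_0}{(w-1)s}\right\rceil,\qquad t=(w-1)Ls .$$

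Then $L\ge\ell$ and $t_0\le t\le2t_0$. Lay out $s$ paths. Each has *new* positions numbered $0,\dots,(w-1)L$, with one *old* position between every two consecutive new ones.

Fill the $t$ old positions in turn. For each, choose uniformly a column of $G$ that is disjoint from the support of $\mathbf r$ and from the earlier choices. At most $2\varepsilon m$ rows must be avoided. By (30), each row lies in at most $2\Gamma\beta_0$ columns of $G$, so at least half of $G$ is always eligible. Whatever the earlier choices, a given column is therefore chosen with probability at most $2\Gamma/(\beta_0m)$.

Now distribute rows to the new positions.

- Row 1 of an old column goes to the new position just before it. Row 2 goes to the one just after it.
- For each $k\in\{3,\dots,w\}$, the $t$ rows labeled $k$ go to the $t$ new positions whose number is not $(k-2)L$, by an independent uniform bijection.
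- The $ws$ new positions whose number is a multiple of $L$ now lack one row each. Call them *special*, and complete them in a fixed way, using row $u$ exactly $r_u$ times.

This gives a family $\mathcal N$ of $t+s$ distinct $w$-sets with the required sum. It remains to bound its spread.

Let $J$ be a family of $j\ge1$ sets with $\Pr(J\subseteq\mathcal N)>0$. Let $U$ be the set of rows of $J$ outside the support of $\mathbf r$. Then $|U|\le\min(wj,\varepsilon m)$. Split the event $J\subseteq\mathcal N$ according to the family $\mathcal F$ of old columns that meet $U$.

For $f\in\mathcal F$, let $k_f=|f\cap U|$, and let $\tau_f$ count the rows of $f\cap U$ with label at least 3. Call $f$ *linked* if $\tau_f<k_f$, and *free* otherwise. The rows labeled 1 and 2 join the members of $J$ and the linked columns into subpaths, which we call *segments*. The segments and their directions are determined by $J$ and $\mathcal F$, as are the following numbers:

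- $q_0$ and $q_1$, the numbers of free and of linked columns;
- $g_0$ and $g_1$, the numbers of segments without and with a special member;
- $j_1$, the number of members of $J$ at an end of a path;
- $j_2$, the number of other special members of $J$.

A segment with $k$ members of $J$ has $k+1$ linked columns, less one for each path end that it contains. It has at most $1+k/L$ special members. Hence

$$q_1=j+g_0+g_1-j_1,\qquad \sum_{f\in\mathcal F}\tau_f=(w-2)j-j_2,\qquad j_1+j_2\le g_1+j/L. \tag{31}$$

A segment without a special member has at most $2t$ possible locations. A segment with one has at most $3\Gamma$, because a given row completes at most $3\Gamma$ special positions. A free column has at most $t$ locations. Once all locations are fixed, the event prescribes $q_0+q_1$ old columns and $\sum\tau_f$ values of the bijections. A uniform bijection between $t$-sets takes $k$ prescribed values with probability $(t-k)!/t!\le(3/t)^k$. So the part of the event belonging to $\mathcal F$ has probability at most

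$$p(\mathcal F)=(2t)^{g_0}(3\Gamma)^{g_1}\,t^{q_0}\Big(\frac{2\Gamma}{\beta_0m}\Big)^{q_0+q_1}\Big(\frac3t\Big)^{\sum\tau_f}.$$

To sum over $\mathcal F$, give each $f\in G$ that meets $U$ the weight $y_f=\Gamma(\beta_0\varepsilon^{k_f-1}+1)$. By (30),

$$\sum_{\mathcal F}\prod_{f\in\mathcal F}y_f^{-1}\le\exp\Big(\sum_fy_f^{-1}\Big)\le\exp(w|U|)\le\exp(w^2j). \tag{32}$$

Also $y_f\le2\Gamma\beta_0\max(\varepsilon^{k_f-1},\theta^{w-2})$, where $\tau_f\le w-2$ and $t/m\le\varepsilon\le\theta\le1$. A linked column has $k_f-1\ge\tau_f$, and a free column has $k_f=\tau_f\ge1$. Therefore

$$\frac{2\Gamma y_f}{\beta_0m}\le\frac{4\Gamma^2\theta^{\tau_f}}m\quad(f\text{ linked}),\qquad t\cdot\frac{2\Gamma y_f}{\beta_0m}\le4\Gamma^2\theta^{\tau_f}\quad(f\text{ free}).$$

Using $|\mathcal F|\le wj$, $2t\le m$, $t/\theta\le m$, and (31), we obtain

$$p(\mathcal F)\prod_{f\in\mathcal F}y_f\le(4\Gamma^2)^{wj}(3\Gamma)^j\Big(\frac{3\theta}t\Big)^{(w-2)j}m^{\,g_0-q_1+j_2}.$$

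By (31) again, $m^{g_0-q_1+j_2}\le m^{-j+j/L}\le(3/m)^j$. Combining this with (32) and $\theta^{w-2}=1/\beta_0$ gives

$$\Pr(J\subseteq\mathcal N)\le\left(\frac{12^w\exp(w^2)\,\Gamma^{2w+1}}{\beta_0\,m\,t^{w-2}}\right)^j\le\kappa^{-j}.\qquad\square$$

*Proof of Theorem 2.* Lemma 2 handles Steps 1 and 2. Whp Lemma 3 holds in every round. Within a round, no column is used twice, because the rows of used columns lie in $Z$.

Suppose that a round ends with $\sigma=\|\mathbf r\|_1\ge\sigma_0$. Then $|Z|>\sigma/(4R)$, so the round applied more than $\sigma/(8wR\ell)$ chains. It therefore divided the norm by at least $1+1/(4wR\ell)$. This cannot happen in all $\Gamma\ell=R\ell^3$ rounds, since the norm was at most $m$ initially. So Step 3 ends with $\|\mathbf r\|_1<\sigma_0$.

In the large case, whp every row lies in between $R$ and $2\Gamma$ columns of $Y_0$, all of which are still on. Consider switching off those that meet an over row. There are at most $2\Gamma\sigma_0$ of them, and the resulting trace satisfies

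$$0\le r_u\le3\Gamma,\qquad \mathbf e'\mathbf r\le2w\Gamma\sigma_0\le t_0/\ell .$$

In the small case these bounds hold already. This proves (a).

For (b), we may assume that this trace is nonzero, and we apply Lemma 4 to it. In the small case, take $\beta_0=1$ and let $G$ be a family as in (4). Then (30) is immediate. In the large case, take $\beta_0=\beta$ and the batch $G$, which is still on and whp has at least $\beta m/\Gamma$ columns. The left side of (30) is then Poisson with mean at most $2^w\beta|U|\varepsilon^{k-1}$. It exceeds the right side with probability at most $2^{-\Gamma|U|}$, so whp (30) holds for all $U$ and $k$. In both cases,

$$\varepsilon\le4w\Gamma^{2w+10}(\beta d)^{-1/(w-2)}\le\Gamma^{-3}\beta^{-1/(w-2)}$$

by (2), so the lemma applies.

The batch $X_\infty$ is independent of $G$ and $\mathbf r$. Regard it as $\ell$ independent batches of degree $d/(10\ell)$. Each contains every $w$-set independently with probability at least $dm^{1-w}/(20\ell)$. Since $\beta_0\ge\beta/\Gamma$,

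$$\kappa\,dm^{1-w}=\frac{\beta_0}{\beta}\Big(\frac{t_0}{Q^*}\Big)^{w-2}\Gamma^{-2w-2}\ge\Gamma^7 .$$

This is more than the spread theorem requires. So, with probability at least $1-2^{-\ell}$, the batch $X_\infty$ contains a possible value of $\mathcal N$. Switching these columns on and the corresponding columns of $G$ off gives $\mathbf{Ax}=\mathbf b$. The total number of flips since Step 3 is at most $2\Gamma\sigma_0+5t_0\le Q_1/w$, and Lemma 1 gives (b).

In the small case, the proof used only two facts about the start: it satisfies $\mathbf{Az}\le\mathbf b$, and the batches $X_i$ are off and independent of it. This proves (c). □

## 5. Lower Bounds

We now show that shallower searches can be trapped, whatever rule they use to choose their moves.

**Theorem 3.** *Assume (2), and let $\mathbf b=\beta\mathbf e$ with $w\mid\beta m$. Let $\rho$ be a multiple of $w$ with $w\le\rho\le Q^*/\ell^{C+9}$. Whp there is a feasible packing $\mathbf z$ with optimality gap $\rho/w$ and the following property. Every feasible packing that is reachable from $\mathbf z$ by single flips, with $\|\mathbf r\|_1\le2\rho$ throughout, has gap more than $\rho/(2w)$. In particular, no sequence of improving $\rho$-moves between feasible packings halves the gap.*

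For $\beta=1$ this covers every implementation of the algorithm of Bertsimas et al. (2013) with $Q\le\rho$, started from $\mathbf z$.

The second result concerns all solutions. Put $Q_0=m/d^{2/(w-2)}$, which is of order $Q^*$ when $\beta$ is proportional to $d$.

**Theorem 4.** *Assume (2) and $Q_0\ge\ell^9$. There is a constant $\gamma>0$ such that the following hold.*

*(a) Whp any two distinct binary vectors with $\mathbf{Ax}=\mathbf{Ay}$ differ in more than $\gamma Q_0$ coordinates, and no $Q$-move with $Q\le Q_0/\ell^9$ joins them.*

*(b) Suppose that an algorithm solves $\mathbf{Ax}=\beta\mathbf e$ with probability $p$. Obtain $\tilde{\mathbf A}$ from $\mathbf A$ by resampling one uniformly chosen column, and run the algorithm on both matrices with the same random seed. With probability at least $(p\beta/d)^2-o(1)$, both runs succeed and their outputs differ in at least $\gamma Q_0-2$ coordinates.*

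Thus, if $\beta$ is proportional to $d$, any algorithm with constant success probability changes $\Omega(Q^*)$ variables on average when one column is resampled.

Both theorems follow from one counting estimate. Let $n'\le n$ and $d'=wn'/m\ge1$. An *exchange* is a pair $(I,O)$ of disjoint sets of columns, with $O$ among the first $n'$ columns. Its *effect* is the sum of the columns in $I$ minus the sum of those in $O$.

**Lemma 5.** *Let $1\le T\le m$, let $W$ be a fixed set of at most $T$ rows, and put $\eta=dd'(T/m)^{w-2}$.*

*(a) Let $1\le a\le T$ and $0\le a'\le T$. Consider exchanges with $|I|=a$ and $|O|=a'$ in which all but at most $v$ of the $wa$ ones of $I$ lie in $W$ or in rows met by $O$. For a constant $K_1$, their expected number is at most*

$$(K_1\eta)^a\,(T/a)^{a+a'}\,(d'm/T)^{a'-a}\,(m/T)^v .$$

*(b) If $T=\rho\ell^2$ for an integer $\rho\ge1$, and $\eta\le\ell^{-6}$, then whp no exchange with $|I|+|O|=T$ has an effect of $\ell_1$-norm at most $3\rho$.*

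*Proof.* Since $a^k/k!\le3^a$ for every $k$, the number of pairs $(I,O)$ is at most $9^a(n/a)^a(n'/a)^{a'}$. Given the columns in $O$, the permitted rows number at most $2wT$. The columns in $I$ then satisfy the condition with probability at most $(4w)^{wa}(T/m)^{wa-v}$. Multiply these bounds and substitute $n\le dm$ and $n'\le d'm$ to get (a).

In (b), summing the entries of the effect gives $|a-a'|\le\rho$, so $a\ge T/3$. We may take $v=3\rho$. Since $1\le d'm/T\le m^{w-1}$, the bound in (a) is at most $(27K_1\eta)^am^{(w+2)\rho}$. This is $\exp(-\Omega(\ell^2))$, and there are at most $m$ choices of $a$. □

*Proof of Theorem 3.* Let $W$ consist of the first $\rho$ rows, and let $\mathbf 1_W$ be its indicator vector. Put $n'=\min(n,\lceil2\beta m\ell^C/w\rceil)$. The first $n'$ columns satisfy (2). By Theorem 2, whp they support a solution $\mathbf z$ of $\mathbf{Az}=\mathbf b-\mathbf 1_W$. By Corollary 1, whp its gap is $\rho/w$.

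Let $T=\rho\ell^2$. Since $d'\le3\beta\ell^C$, we have $\eta\le3\ell^C(T/Q^*)^{w-2}\le\ell^{-6}$. Every binary vector $\mathbf y$ differs from $\mathbf z$ by an exchange. Along a sequence of flips with $\|\mathbf r\|_1\le2\rho$, the effect of this exchange has norm at most $3\rho$. By Lemma 5(b), the Hamming distance from $\mathbf z$ never reaches $T$.

Suppose that such a sequence reaches a feasible packing with gap at most $\rho/(2w)$. Its exchange has $a-a'\ge\rho/(2w)$, and its effect is at most $\mathbf 1_W$, so we may take $v=0$. Here $a'<a\le T$ and $T/a\le2w\ell^2$. By Lemma 5(a), the expected number of such exchanges is at most

$$\sum_{a\ge1}a\,(4w^2K_1\ell^4\eta)^a=o(1).$$

Finally, an improving $\rho$-move from a packing with $\|\mathbf r\|_1\le\rho$ keeps $\|\mathbf r\|_1\le2\rho$ throughout. □

If $\beta=1$ and $d\ge\ell^{C+1}$, this $\mathbf z$ is computed from the first half of the columns, so Theorem 2(c) applies to it. The same packing is then a trap at depth $\rho$ and leads to an optimum at depth $Q_1$.

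*Proof of Theorem 4.* Take $n'=n$ and $W=\varnothing$. An exchange with zero effect has $a=a'$ and $v=0$. By Lemma 5(a) with $T=a$, the expected number of these is at most $(K_1(a/Q_0)^{w-2})^a$. For small enough $\gamma$, the sum over $1\le a\le\gamma Q_0$ is $o(1)$, and this remains true with $n+1$ columns. This proves the first claim in (a).

Now let $\rho=\lfloor Q_0/\ell^9\rfloor$ and $T=\rho\ell^2$. Then $\eta=(T/Q_0)^{w-2}\le\ell^{-7}$. By Lemma 5(b), a $\rho$-move stays within Hamming distance $T\le\gamma Q_0$ of its start. The second claim follows from the first.

For (b), let $E_i$ be the event that the algorithm succeeds and outputs $x_i=1$. Every solution has $\beta n/d$ ones, so the average of $\Pr(E_i)$ over $i$ is $p\beta/d$. Given the seed and all columns other than column $i$, the two runs are independent and identically distributed. By Jensen's inequality, with probability at least $(p\beta/d)^2$, both runs succeed and both use the resampled position $i$. On this event the outputs $\mathbf x$ and $\tilde{\mathbf x}$ satisfy

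$$\sum_{k\ne i}(x_k-\tilde x_k)\mathbf A_k+\mathbf A_i-\tilde{\mathbf A}_i=\mathbf 0 .$$

This is a nonempty exchange with zero effect among $n+1$ independent columns. Whp every such exchange has more than $\gamma Q_0$ columns. □

## 6. Conclusions

Under assumption (2), the depth of a trace search does not buy quality gradually. Consider random set packing with $w\mid m$, $d\ge\ell^{C+1}$ and $Q^*\ge w\ell^{C+9}$, and starting points computed from half of the columns. Up to logarithmic factors, the gap that can be guaranteed is $Q^*$ at every depth from $O(\log m)$ to just below $Q^*$, and it is zero just above. The same formula for $Q^*$ gives the depth and the running time of an exact search for every right-hand side up to half of the average row sum.

Three questions remain open. The first is whether the results extend to constant $d$. The second is whether depth $\tilde O(Q^*)$ suffices from every starting point, including those chosen with knowledge of the whole matrix. The third is whether any algorithm improves on the exponent $Q^*$ by a power of $d$ when $d=m^{o(1)}$.
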